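\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ce}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thma}{Theorem}
\newtheorem{corr}[thma]{Corollary}
\newtheorem{lem}[thma]{Lemma}

\begin{document}

\title{The Minimal Measurement Rate for\\ Compressive Shift Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive shift retrieval asks for the cyclic shift between two signals of
length $n$, given a few linear measurements of each. The recovery theorem of
Ohlsson, Eldar, Yang and Sastry needs a sensing matrix that commutes with shifts
in a suitable sense and that fits the unknown signal. We remove both requirements
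and determine the number of measurements up to logarithmic factors. Suppose that
distinct shifts of the signal are at relative distance at least $\gamma$, and that
the noise is at most $1-\eps$ times the worst-case tolerance of the uncompressed
cross-correlation, where $\eps\le1/2$. We show that
$\min\{(\gamma\eps)^{-2},\,n^{1/2}\eps^{-1},\,n^{2/3}\eps^{-1/3},\,n\}$ random
measurements are necessary and sufficient for exact recovery. For constant $\gamma$
and $\eps$, $O(\log^3n)$ measurements suffice, whereas commuting matrices need
$\Omega(n/\log n)$ even without noise. We also show that the factor $\sqrt n$ in
known linear sketches for cyclic alignment cannot be avoided.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{wo} receivers that listen to the same emitter record nearly the
same waveform, one later than the other. The delay is what a passive localization
system is after, and the waveform is usually unknown and of no further use. The
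situation is similar when two images are registered. With both recordings at hand,
one reads the shift off the peak of the cross-correlation. When the recordings are
costly to acquire or to transmit, one would like to compress them first.

Ohlsson, Eldar, Yang and Sastry \cite{OEYS} named this problem \emph{compressive
shift retrieval} (CSR) and asked for its minimal information rate. Let $D$ be the
cyclic shift, let $y=D^lx$, and suppose that only $z=Ay$ and $v=Ax$ are observed.
Put $\bar D^s=AD^sA^*$. Their main theorem \cite[Theorem~1]{OEYS} says that
maximizing $\Re\langle z,\bar D^sv\rangle$ over $s$ returns $l$, provided that
\begin{itemize}
\item[1)] $A^*A$ commutes with every $D^s$,
\item[2)] $AA^*$ is a nonzero multiple of the identity, and
\item[3)] the vectors $AD^sx$, $s=0,\dots,n-1$, are distinct.
\end{itemize}
In particular, one nonzero Fourier coefficient is enough if its frequency is coprime
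to $n$.

Condition 1) forces $A$ to ignore all but a few frequencies. Condition 3) then asks
that these frequencies be present in a signal that has not yet been seen. Likewise,
the noise guarantees in \cite{OEYS} depend on how well the \emph{compressed} shifts
are separated, and this can be arbitrarily poor when the uncompressed problem is
easy. We therefore ask: \emph{How many measurements, chosen without knowledge of the
signal, recover the true shift at noise levels close to the limit for the full
cross-correlation?}

Our main result, Theorem~\ref{thm:main}, answers this up to logarithmic factors. It
assumes nothing about sparsity or about the shape of the spectrum. The answer has
four regimes. The three nontrivial ones are attained by explicit random matrices,
and the matching lower bound holds for every sensing matrix and every decoder.

\subsection{Prior Work}

Rusu \cite{Rusu} rederived the Fourier results of \cite{OEYS} through circulant
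matrices, and Clausen and Kurth \cite{CK} studied fast and robust decoding from a
few Fourier coefficients. Such measurements satisfy Condition 1), so
Theorem~\ref{thm:comm} below applies to them. Valsesia and Magli \cite{VM} compare
overlapping outputs of a partial circulant matrix, which finds shifts smaller than
the number of rows. The smashed filter \cite{Dav} and the compressive matched filter
\cite{ERW} assume that the decoder knows the template $x$. Here $x$ is itself seen
only through $A$.

The closest results come from the sketching literature. Crouch and McGregor
\cite{CM} gave a linear sketch of size $\tilde O(\eta^{-2}\sqrt n)$ that estimates
the distance from one signal to the nearest shift of another within a factor
$1\pm\eta$. For the Hamming distance at all shifts, Golan \emph{et al.} \cite{GKKPU}
obtained size $\tilde O(\eta^{-3/2}\sqrt n)$, and smaller nonlinear sketches when
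there are few mismatches. Theorem~\ref{thm:pairs} uses the same principle as these
square-root sketches, namely that a set of about $\sqrt n$ positions can meet all
its translates. It estimates the Euclidean distance at all shifts from
$O(\eta^{-1}\sqrt n\log n)$ measurements. Andoni \emph{et al.} \cite{AGMP} proved a
lower bound for linear sketches that are also homomorphic under shifts. That bound
is of the order of the number of divisors of $n$, which is $n^{o(1)}$. We know of no
earlier lower bound polynomial in $n$ for shift retrieval at a constant noise level,
and of no earlier occurrence of the rate $n^{2/3}\eps^{-1/3}$.

Several of our tools are borrowed. Section~\ref{sec:fourier} adapts the subsampling
and heavy-hitter method of Indyk and Woodruff \cite{IW}, in the recursive form of
Braverman and Ostrovsky \cite{BO}. Sketching the Fourier transform of a signal goes
back at least to \cite{CM}. The matrix in Section~\ref{sec:time} is Romberg's random
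convolution \cite{Rom}. The lower bound hides spikes in Gaussian noise, as is done
for sparse recovery in \cite{PW}, and it uses a hidden near-period, in the spirit of
Simon's problem \cite{Simon}. It relies on the reweighting lemma of Cohen \emph{et
al.} \cite{CLMMPS} and on a matrix version of the second-moment method for random
dilations, for which see Alon and Peres \cite{AP}.

\subsection{Notation and Assumptions}

Signals are vectors in $\Ce^n$ indexed by $\Z_n$, and $(D^sx)_t=x_{t-s}$. We write
$\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius
norm, $\langle x,y\rangle=x^*y$, $\preceq$ for the semidefinite order, and $\oplus$
for a block-diagonal sum. Let $\omega=e^{-2\pi j/n}$, let $F$ have entries
$\omega^{kt}/\sqrt n$, and put $\hat x=Fx$. Then $FDF^*=\Lambda:=\diag(\omega^k)$.
The circular complex Gaussian law is denoted by $\CN$. The letters $c$ and $C$ stand
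for positive absolute constants that may change from line to line, $\log$ is the
natural logarithm, and $\tilde O$ hides powers of $\log n$.

The \emph{separation} of $x$ is $\delta(x)=\min_{s\ne0}\|x-D^sx\|$. As in
\cite{OEYS}, the shift is assumed to be unique, that is, $\delta(x)>0$. For
$0\le\gamma\le1/2$ and $0<\eps<1$, we call $(x,y,l)$
\emph{$(\gamma,\eps)$-admissible} if
\begin{equation}\label{eq:adm}
\delta(x)>0,\qquad \delta(x)\ge\gamma\|x\|,\qquad
\|y-D^lx\|\le(1-\eps)\,\delta(x)/2 .
\end{equation}
The choice $\gamma=0$ allows every signal with a unique shift. By the triangle
inequality, \eqref{eq:adm} implies
\begin{equation}\label{eq:gap}
\|y-D^sx\|\ge(1+\eps)\,\delta(x)/2\qquad\text{for all }s\ne l,
\end{equation}
so the full cross-correlation peaks at $l$. At $\eps=0$ no method works, since $y$
may be the midpoint of two shifts of $x$. If both recordings are noisy, $x$ and $y$
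denote the noisy recordings.

A \emph{scheme with $m$ measurements} consists of a random matrix
$A\in\Ce^{m\times n}$ and a decoder that sees $z=Ay$, $v=Ax$ and all the random
choices behind $A$. We let $m^\star(n,\gamma,\eps)$ be the least $m$ for which some
scheme outputs $l$ with probability at least $3/4$ on each admissible triple. Thus
the signal and the noise are arbitrary, but they are fixed before $A$ is drawn.
Independent repetitions and a majority vote reduce the failure probability
exponentially.

\subsection{Organization}

Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:fourier} and
\ref{sec:time} describe the measurements and tests that attain the rate, and
Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:con} lists what
remains open. The proofs are collected in the appendices.

\section{The Minimal Rate for Compressive Shift Retrieval}\label{sec:main}

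With the convention $1/0=\infty$, define
\begin{equation}\label{eq:rate}
M(n,\gamma,\eps)=\min\Big\{\frac1{\gamma^2\eps^2},\ \frac{n^{1/2}}{\eps},\
\frac{n^{2/3}}{\eps^{1/3}},\ n\Big\}.
\end{equation}

\begin{thma}[\bf Shift Recovery at the Minimal Rate]\label{thm:main}
For all $n\ge2$, $0\le\gamma\le1/2$ and $0<\eps<1$,
\[
\frac{c\,(1-\eps)}{\log^2n}\,M(n,\gamma,\eps)\ \le\ m^\star(n,\gamma,\eps)\ \le\
C\,M(n,\gamma,\eps)\log^3n .
\]
\end{thma}

For $\eps\le1/2$ the two sides differ only by logarithmic factors. Well-separated
signals need polylogarithmically many measurements, even at $99\%$ of the noise
limit. For unrestricted signals ($\gamma=0$) the rate is $\sqrt n/\eps$ down to
$\eps=n^{-1/4}$. It then grows more slowly, and it reaches $n$ only at $\eps=1/n$.

The matrices covered by \cite[Theorem~1]{OEYS} cannot attain these rates, even if
they are drawn at random.

\begin{thma}[\bf The Cost of Commutation]\label{thm:comm}
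Suppose that the matrix of a scheme satisfies Condition 1) almost surely. Suppose
also that the scheme outputs $l$ with probability at least $3/4$ whenever $y=D^lx$
and $\delta(x)\ge\|x\|/2>0$. Then $m\ge cn/\log n$.
\end{thma}

On the same signals, and with noise, Theorem~\ref{thm:main} needs
$O(\eps^{-2}\log^3n)$ rows. There is no conflict with the one-coefficient result of
\cite{OEYS}, which presupposes that the measured frequency occurs in $x$.

\section{Shift Retrieval using Mixed Fourier Coefficients}\label{sec:fourier}

To attain the first term of \eqref{eq:rate}, we measure random combinations of
Fourier coefficients over random frequency sets of all sizes. Fix $0<\lambda<1$, and
let $b=\lceil C\lambda^{-2}\log n\rceil$ and $L=\lceil\log_2(100n)\rceil$. Draw sets
$\Z_n=\Omega_0\supseteq\dots\supseteq\Omega_L$, keeping each element of $\Omega_i$
in $\Omega_{i+1}$ independently with probability $1/2$. Let $P_i$ be the coordinate
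projection onto $\Omega_i$. Let $G_\circ$ and $G_{i,h}$, for $0\le i<L$ and
$h=1,2,3$, be independent $b\times n$ matrices with independent $\CN(0,1/b)$
entries. One \emph{block} of measurements consists of the rows of $G_\circ$ and of
all the matrices $G_{i,h}P_iF$.

Given a block and a candidate shift $s$, the decoder computes
\begin{gather*}
\tau=\frac{\lambda}{60}\big(\|G_\circ x\|^2+\|G_\circ y\|^2\big)^{1/2},\qquad
\tau_i=2^{-i/2}\tau,\\
w^{i,h}=G_{i,h}^*(G_{i,h}P_i\hat y)-\Lambda^sG_{i,h}^*(G_{i,h}P_i\hat x).
\end{gather*}
The vectors $w^{i,h}$ estimate the spectrum of $y-D^sx$ on $\Omega_i$. A frequency
is counted at the first level at which it stands out. Starting from $U_0=\Z_n$, set
\begin{gather}
H_i=\{k\in U_i:|w^{i,1}_k|\ge2\tau_i\},\qquad
U_{i+1}=(U_i\setminus H_i)\cap\Omega_{i+1},\nonumber\\
S=\sum_{i<L}2^i\sum_{k\in H_i}\Re\big\{\overline{w^{i,2}_k}\,w^{i,3}_k\big\}.
\label{eq:S}
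\end{gather}
Let $N_s$ be the median of $\sqrt{\max\{S,0\}}$ over $\lceil C\log n\rceil$
independent blocks.

\begin{thma}[\bf Distances with Additive Error]\label{thm:add}
The scheme above uses $O(\lambda^{-2}\log^3n)$ measurements. For any
$x,y\in\Ce^n$, with probability at least $1-1/n$,
\[
\big|N_s-\|y-D^sx\|\big|\le\lambda\sqrt{\|x\|^2+\|y\|^2}\qquad\text{for all }s .
\]
\end{thma}

It matters that the error is in the distance and not in its square. An error of
$\lambda\|x\|^2$ in the cross-correlation would call for $\lambda$ of order
$\gamma^2\eps$, and would lead to a factor $\gamma^{-4}$ in the rate.

\begin{corr}[\bf Recovery for Separated Signals]\label{cor:sep}
Let $\gamma>0$ and $\lambda=\gamma\eps/5$. On each $(\gamma,\eps)$-admissible
triple, the true shift is the unique minimizer of $N_s$ with probability at least
$1-1/n$.
\end{corr}

\section{Shift Retrieval using Filtered Time Samples}\label{sec:time}

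We now drop the assumption on $\gamma$. Let $\Theta=F^*\diag(\theta_k)F$, where the
$\theta_k$ are independent and uniform on the unit circle. This filter is unitary
and commutes with $D$. Let $T\subseteq\Z_n$ contain each index independently with
probability $p$, and let $A$ consist of the rows of $\Theta$ indexed by $T$. The
expected number of measurements is $pn$.

Put $p_0=p$ and $p_s=p^2$ for $s\ne0$. Our first test minimizes
\begin{equation}\label{eq:pair}
E_s=\frac1{p_s}\sum_{t\in T\cap(T+s)}|z_t-v_{t-s}|^2
=\frac1{p_s}\big\|\bar D^s\big((\bar D^s)^*z-v\big)\big\|^2 .
\end{equation}
The second form shows how this extends the test of \cite{OEYS}. If Condition 1)
holds and $AA^*=I$, then $\bar D^s$ is unitary, and the squared norm in
\eqref{eq:pair} equals $\|z\|^2+\|v\|^2-2\Re\langle z,\bar D^sv\rangle$. Our matrix
satisfies $AA^*=I$, but $\bar D^s$ is only a partial isometry. Each hypothesis is
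then tested on its own part of the measurements.

\begin{thma}[\bf Shift Recovery from Pairs of Samples]\label{thm:pairs}
Let $0<\eta<1$ and $p\ge\min\{1,C\log n/(\eta\sqrt n)\}$. For any $x,y\in\Ce^n$,
with probability at least $1-1/n$,
\begin{equation}\label{eq:rel}
(1-\eta)\|y-D^sx\|^2\le E_s\le(1+\eta)\|y-D^sx\|^2\qquad\text{for all }s .
\end{equation}
If $(x,y,l)$ is $(0,\eps)$-admissible and \eqref{eq:rel} holds with $\eta=\eps$,
then $l$ is the unique minimizer of $E_s$.
\end{thma}

For very small $\eps$ it is wasteful to estimate every distance this accurately. At
most one wrong shift is a close competitor, and two shifts are best compared on the
same samples of $z$. This suggests a test in two steps. First form the list
\[
\mathcal L=\big\{s:E_s\le\tfrac{21}{19}\min_{s'}E_{s'}\big\}.
\]
If $\mathcal L$ has one element, output it. If $\mathcal L=\{s,s'\}$, compute
\begin{equation}\label{eq:triple}
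\Delta(s,s')=\sum_{t\in T\cap(T+s)\cap(T+s')}
\big(|z_t-v_{t-s'}|^2-|z_t-v_{t-s}|^2\big),
\end{equation}
and output $s$ if $\Delta(s,s')>0$ and $s'$ otherwise. A longer list counts as a
failure.

\begin{thma}[\bf Shift Recovery from Triples of Samples]\label{thm:triples}
Let $p\ge\min\{1,C(\eps n)^{-1/3}\}$. On each $(0,\eps)$-admissible triple, the
two-step test outputs the true shift with probability at least $0.8$.
\end{thma}

\section{Limits of Compressive Shift Retrieval}\label{sec:lower}

No choice of matrix and decoder does substantially better than the three tests
above.

\begin{thma}[\bf Necessary Number of Measurements]\label{thm:lower}
For all $n\ge2$, $0\le\gamma\le1/2$ and $0<\eps<1$,
\[
m^\star(n,\gamma,\eps)\ge c\,\min\Big\{\frac1{\gamma^2\eps^2},\
\frac{(1-\eps)\,M(n,0,\eps)}{\log^2n}\Big\}.
\]
\end{thma}

The hard signals have the form $x=f+w$. Here $f$ consists of $O(\log n)$ random
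tones, and $w$ is a Gaussian mask that may be much stronger than $f$ but hardly
changes under a hidden shift $s$. Only the tones distinguish $l$ from $l+s$. To see
them, a matrix has to cancel the mask without knowing $s$. The proof bounds, scale
by scale, the number of directions in which a fixed matrix can do so.

The bound also applies to approximate alignment.

\begin{corr}[\bf Limits of Approximate Alignment]\label{cor:approx}
Consider schemes that succeed with probability at least $3/4$ on each pair
$x,y\in\Ce^n$.
\begin{itemize}
\item[a)] For $K\ge1$, finding a shift $s$ with
$\|y-D^sx\|\le K\min_{s'}\|y-D^{s'}x\|$ requires $m\ge c\sqrt n/(K\log^2n)$.
\item[b)] For $n^{-1/4}\le\eta\le1/2$, producing estimates that satisfy
\eqref{eq:rel} requires $m\ge c\sqrt n/(\eta\log^2n)$.
\end{itemize}
\end{corr}

\section{Conclusion}\label{sec:con}

When the sensing matrix has to be chosen before the signal is known, the number of
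measurements for exact shift retrieval in noise is given by \eqref{eq:rate}, up to
logarithmic factors. Reaching this rate requires giving up the commutation condition
of \cite{OEYS}. We have not determined the exact logarithmic factors, nor the rate
when the noise level $1-\eps$ tends to zero polynomially in $n$. The lower bound
concerns nonadaptive linear measurements of complex signals, which is the model of
\cite{OEYS}. It does not apply to adaptive or nonlinear encoders.

\appendices

\section{Proofs: Shift Retrieval using Mixed Fourier Coefficients}

We use the inequalities of Hoeffding and Bernstein in their standard forms
\cite[Chapter~2]{Ver}. We begin with a lemma on Gaussian matrices.

\begin{lem}[\bf Gaussian Back-Projection]\label{lem:gauss}
Let $G$ be a $b\times n$ matrix with independent $\CN(0,1/b)$ entries, let
$q,u\in\Ce^n$, and put $\zeta=q^*(G^*G-I)u$. Then $\E\zeta=0$,
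$\E|\zeta|^2=\|q\|^2\|u\|^2/b$, and
$\Pr(|\zeta|>t\|q\|\|u\|)\le4e^{-cbt^2}$ for $0<t\le1$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:gauss}]
The variable $\zeta$ is the average of $b$ independent copies of
$(q^*g)(g^*u)-q^*u$ with $g\sim\CN(0,I)$. The moments follow from
$\E|q^*g|^2|g^*u|^2=\|q\|^2\|u\|^2+|q^*u|^2$. A product of two Gaussian variables is
subexponential, so Bernstein's inequality for the real and imaginary parts gives the
tail bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:add}]
A block has $(3L+1)b$ rows, which gives the count. Put $R^2=\|x\|^2+\|y\|^2$; the
case $R=0$ is trivial. It suffices to show that, for a fixed $s$, one block has
error at most $\lambda R$ with probability at least $0.9$. Hoeffding's inequality
for the median and a union bound over $s$ then finish the proof.

By Lemma~\ref{lem:gauss}, with probability at least $0.99$ we have
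$\lambda R/120\le\tau\le\lambda R/30$. Fix such a $G_\circ$. Let
$w=\hat y-\Lambda^s\hat x$, so that $\|w\|=\|y-D^sx\|$, and put
\[
\xi^{i,h}=w^{i,h}-P_iw
=(G_{i,h}^*G_{i,h}-I)P_i\hat y-\Lambda^s(G_{i,h}^*G_{i,h}-I)P_i\hat x .
\]

\emph{A good event.} The sequence $R_i^2=2^i(\|P_i\hat x\|^2+\|P_i\hat y\|^2)$ is a
nonnegative martingale that starts at $R^2$. By the maximal inequality,
$\max_iR_i\le10R$ with probability at least $0.99$. Condition on sets $\Omega_i$
with $R_i\le10R$. If the constant in $b$ is large, Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:xi}
\Pr\big(\max_k|\xi^{i,1}_k|>\tau_i\big)\le\frac{0.01}{L},\qquad
\E|q^*\xi^{i,h}|^2\le\frac{200R^2}{2^ib}\|q\|^2\le\tau_i^2\|q\|^2
\end{equation}
for every fixed $q$. Let $\mathcal E_i$ be the event that $R_i\le10R$ and
$\max_k|\xi^{i,1}_k|\le\tau_i$. Let $\mathcal E$ be the event that $\mathcal E_i$
holds for all $i<L$ and that $\Omega_L$ is empty. Then $\Pr(\mathcal E)\ge0.97$.
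Since $U_i\subseteq\Omega_i$, on $\mathcal E_i$ we have
\begin{equation}\label{eq:heavy}
|w_k|\ge\tau_i\ \text{ for }k\in H_i,\qquad
|w_k|\le3\tau_i\ \text{ for }k\in U_i\setminus H_i .
\end{equation}

\emph{The sampling error.} Let $\mathcal F_i$ be generated by the sets $\Omega_{i'}$
and the matrices $G_{i',1}$ with $i'\le i$. Write $w_H$ for the restriction of $w$
to a set $H$, and put
\[
Y_i=\sum_{i'<i}2^{i'}\|w_{H_{i'}}\|^2+2^i\|w_{U_i}\|^2 .
\]
Then $Y_0=\|w\|^2$ and $Y_{i+1}-Y_i=2^i\sum_{k\in U_i\setminus H_i}\pm|w_k|^2$.
Given $\mathcal F_i$, the signs are independent and fair. Hence $Y_i$ is a
martingale and $\E Y_L=\|w\|^2$. As $\mathcal E_i\in\mathcal F_i$, the variables
$1_{\mathcal E_i}(Y_{i+1}-Y_i)$ are orthogonal, and on $\mathcal E$ their sum is
$Y_L-\|w\|^2$. Using \eqref{eq:heavy} and $\Pr(k\in\Omega_i)=2^{-i}$, we get
\[
\E\big[1_{\mathcal E}(Y_L-\|w\|^2)^2\big]
\le\sum_k|w_k|^2\sum_{i:\,2^i|w_k|^2\le9\tau^2}2^i|w_k|^2\le18\tau^2\|w\|^2 .
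\]

\emph{The estimation error.} Condition on $\mathcal F_L$ and assume $\mathcal E$.
Then $Y_L=\sum_{i<L}2^i\|w_{H_i}\|^2$, and by \eqref{eq:S},
\[
S-Y_L=\sum_{i<L}2^i\,\Re\big\{\langle w_{H_i},\xi^{i,3}_{H_i}\rangle
+\langle\xi^{i,2}_{H_i},w_{H_i}\rangle
+\langle\xi^{i,2}_{H_i},\xi^{i,3}_{H_i}\rangle\big\}.
\]
The vectors $\xi^{i,2}$ and $\xi^{i,3}$, $i<L$, are independent and centered. By
\eqref{eq:xi}, the first two inner products have second moment at most
$\tau_i^2\|w_{H_i}\|^2$. The third has second moment at most $\tau_i^4|H_i|$, which
obeys the same bound by \eqref{eq:heavy}. The conditional second moment of $S-Y_L$
is therefore at most $\sum_i9\cdot4^i\tau_i^2\|w_{H_i}\|^2=9\tau^2Y_L$.

Together the two estimates give
$\E[1_{\mathcal E}(S-\|w\|^2)^2]\le54\tau^2\|w\|^2$. If $w=0$, then $S=0$ on
$\mathcal E$. Otherwise
$\big|\sqrt{\max\{S,0\}}-\|w\|\big|\le\big|S-\|w\|^2\big|/\|w\|$. By Markov's
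inequality, the probability that $\mathcal E$ holds and this error exceeds $30\tau$
is at most $0.06$. Since $30\tau\le\lambda R$, the block fails with probability at
most $0.01+0.03+0.06=0.1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:sep}]
We have $\|y\|\le\|x\|+\delta(x)/2\le2\|x\|$. The error in Theorem~\ref{thm:add} is
thus at most $\gamma\eps\|x\|/\sqrt5<\eps\delta(x)/2$. By \eqref{eq:adm} and
\eqref{eq:gap}, $N_l<\delta(x)/2<N_s$ for all $s\ne l$.
\end{proof}

\section{Proofs: Shift Retrieval using Filtered Time Samples}

Both tests are exact when $p=1$, so we assume $p<1$. With $C$ large, this also means
that $n$ is large. Put $e_s=y-D^sx$. Since $\Theta$ commutes with $D$,
\begin{equation}\label{eq:res}
z_t-v_{t-s}=(\Theta e_s)_t\qquad\text{for }t\in T\cap(T+s).
\end{equation}

\begin{lem}[\bf The Filter Spreads Energy]\label{lem:flat}
For fixed $w\in\Ce^n$, $t\in\Z_n$ and $u>0$,
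\[
\E|(\Theta w)_t|^4\le2\|w\|^4/n^2,\qquad
\Pr\big(|(\Theta w)_t|^2>u\|w\|^2/n\big)\le4e^{-u/4}.
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:flat}]
We have $(\Theta w)_t=\sum_k\theta_ka_k$ with $\sum_k|a_k|^2=\|w\|^2/n$. The fourth
moment equals $2(\sum_k|a_k|^2)^2-\sum_k|a_k|^4$. The tail bound is Hoeffding's
inequality for the real and imaginary parts.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:pairs}]
By Lemma~\ref{lem:flat}, with probability at least $1-4/n^2$ we have
$|(\Theta e_s)_t|^2\le16\|e_s\|^2\log n/n$ for all $s$ and $t$. Fix such a $\Theta$
and a shift $s$. By \eqref{eq:res}, $E_s=\sum_tX_t$ with
\[
X_t=p_s^{-1}\,1[t\in T,\ t-s\in T]\,|(\Theta e_s)_t|^2 .
\]
We have $\sum_t\E X_t=\|e_s\|^2$ and $0\le X_t\le B:=16\|e_s\|^2\log n/(np^2)$.
Hence $\sum_t\E X_t^2\le B\|e_s\|^2$.

For $s=0$ the $X_t$ are independent. For $s\ne0$, the graph that joins $t$ to $t-s$
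has degree at most two. It has a proper coloring with three colors, and the $X_t$ in
one color class are independent. Bernstein's inequality in each class, with
deviation $\eta\|e_s\|^2/3$, gives
\[
\Pr\big(|E_s-\|e_s\|^2|>\eta\|e_s\|^2\big)\le6\exp(-c\eta^2np^2/\log n)\le n^{-3}.
\]
A union bound over $s$ proves \eqref{eq:rel}. The last claim follows from
\eqref{eq:adm}, \eqref{eq:gap} and $(1+\eps)(1-\eps)^2<(1-\eps)(1+\eps)^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:triples}]
Write $\delta=\delta(x)$ and let $\mathcal L_0=\{s:\|e_s\|^2<\delta^2/3\}$. This set
is not random, and it contains $l$. It has at most two elements, since three
elements $s_1,s_2,s_3$ would give
\[
3\delta^2\le\sum_{i<i'}\|e_{s_i}-e_{s_{i'}}\|^2\le3\sum_i\|e_{s_i}\|^2<3\delta^2 .
\]
As $p\ge Cn^{-1/3}$, Theorem~\ref{thm:pairs} applies with $\eta=1/20$. Suppose that
\eqref{eq:rel} holds. Then $l\in\mathcal L$, because $l$ minimizes $\|e_s\|$. Also,
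every $s\in\mathcal L$ has $\|e_s\|^2\le(21/19)^2\delta^2/4<\delta^2/3$, so
$\mathcal L\subseteq\mathcal L_0$. It remains to show that if
$\mathcal L_0=\{l,l'\}$, then $\Delta=\Delta(l,l')$ is positive with probability at
least $0.9$.

Put $d=e_{l'}-e_l$ and $g=e_{l'}+e_l$. Then $\|d\|\ge\delta$, and so
$\|g-d\|=2\|e_l\|\le(1-\eps)\|d\|$. In particular $g\ne0$, and squaring gives
\begin{equation}\label{eq:angle}
2\Re\langle d,g\rangle\ge\|g\|^2+\eps\|d\|^2\ge2\sqrt\eps\,\|d\|\|g\| .
\end{equation}
Let $I_t$ indicate that $t$, $t-l$ and $t-l'$ all lie in $T$. Its mean $q$ does not
depend on $t$, and $q\ge p^3$. By \eqref{eq:triple} and \eqref{eq:res},
\[
\Delta=\sum_tI_t\,\Re\big\{\overline{(\Theta d)_t}\,(\Theta g)_t\big\}.
\]
Given $\Theta$, the mean of $\Delta$ is $q\Re\langle d,g\rangle$, which does not
depend on $\Theta$. Each $I_t$ is correlated with at most six other indicators, and
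all covariances are at most $q$ in absolute value. Lemma~\ref{lem:flat} and the
Cauchy--Schwarz inequality therefore give
\[
\operatorname{Var}\Delta\le7q\sum_t\E|(\Theta d)_t|^2|(\Theta g)_t|^2
\le14q\|d\|^2\|g\|^2/n .
\]
By Chebyshev's inequality and \eqref{eq:angle},
$\Pr(\Delta\le0)\le14/(\eps np^3)\le0.1$.
\end{proof}

\section{Proofs: Limits of Compressive Shift Retrieval}

At least one measurement is always needed. After adjusting $c$, we may therefore
assume that $n$ exceeds a large absolute constant. We may also assume $\eps\ge1/n$.
Indeed, decreasing $\eps$ enlarges the admissible class, and for $\eps\le1/n$ the
claimed bound is of order $n/\log^2n$.

Fix $m\ge1$. With a large constant $C_1$ and a small constant $c_1$, to be chosen in
Lemmas~\ref{lem:tones} and \ref{lem:adm}, put
\begin{equation}\label{eq:par}
\rho=1-\eps,\qquad r=\lceil C_1\log n\rceil,\qquad
\alpha=\frac{100\,rm}{n},\qquad a=\frac{c_1\rho^2}{\log n}.
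\end{equation}
If $\alpha>1/2$, then $m\ge cn/\log n$ and there is nothing to prove. So assume
$\alpha\le1/2$. In this appendix, $L$ is the largest integer with
\begin{equation}\label{eq:L}
4^L\le\min\{1/\alpha,\ c_1/(a\gamma^2)\}.
\end{equation}
Then $L\ge0$, $2^L\le\sqrt n/10$, $L+1\le\log n$, and
$4^{-L}\le4\alpha+4a\gamma^2/c_1$.

\subsection{The Hard Signals}

Draw $s$ uniformly from the units of $\Z_n$, $l$ uniformly from $\Z_n$, and $\sigma$
uniformly from $\{\pm1\}$, independently. Put $\beta_k=(1+\omega^{ks})/2$, so that
$\sum_k|\beta_k|^2=n/2$. Given $s$, all further random choices are independent of
each other and of $(l,\sigma)$.

Draw frequencies $k_1,\dots,k_r$ with $\Pr(k_i=k)=2|\beta_k|^2/n\le2/n$, and fair
signs $\vartheta_1,\dots,\vartheta_r$. Define the tones $f$ by
$\hat f_k=r^{-1/2}\sum_{i:k_i=k}\vartheta_i$.

\begin{lem}[\bf Separation of the Tones]\label{lem:tones}
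If $C_1$ is large, then with probability at least $0.95$ we have $\|f\|=1$,
$0.99\le\|f-D^sf\|\le1.01$, and $\|f-D^tf\|\ge1.41$ for all $t\notin\{0,\pm s\}$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:tones}]
The $k_i$ are distinct except with probability $r^2/n$. In that case $\|f\|=1$ and
$\|f-D^tf\|^2=r^{-1}\sum_i|1-\omega^{k_it}|^2$. Since
$2|\beta_k|^2=1+(\omega^{ks}+\omega^{-ks})/2$, the terms of this average have mean
$1$ for $t=\pm s$ and mean $2$ for $t\notin\{0,\pm s\}$. By Hoeffding's inequality,
all $n-1$ averages are within $0.01$ of their means with probability at least
$1-1/n$.
\end{proof}

The mask is built from Fej\'er--Korovkin kernels. For $1\le H\le\sqrt n$ and
$t\in\Z_n$, let
\[
K_H(t)=\frac2{H+1}\Big|\sum_{h=1}^H\sin\frac{\pi h}{H+1}\,\omega^{ht}\Big|^2
=\sum_{|h|<H}\kappa_h\omega^{ht}.
\]
The $\kappa_h$ are the autocorrelations of a nonnegative unit vector. Hence
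$\kappa_0=1$, $0\le\kappa_h\le1$ and $0\le K_H\le H$. Also $K_1=1$. The sine vector
is an eigenvector of the adjacency matrix of a path, with eigenvalue
$2\cos(\pi/(H+1))$, so $\kappa_{\pm1}=\cos(\pi/(H+1))$. It follows that
\begin{equation}\label{eq:kernel}
\frac1n\sum_tK_H(t)=1,\qquad
\frac1n\sum_tK_H(t)|1-\omega^t|^2=2-2\kappa_1\le\frac{\pi^2}{H^2}.
\end{equation}
Let $w$ and $w'$ have independent Fourier coefficients
\[
\hat w_k\sim\CN\Big(0,\frac an\sum_{i=0}^L4^iK_{2^i}(ks)\Big),\qquad
\hat w'_k\sim\CN\Big(0,\frac{a\eps}n\Big),
\]
and define
\begin{equation}\label{eq:hard}
x=f+w,\qquad
y=\tfrac12D^l\big[(I+D^s)(x+w')+\sigma(1-\rho^2)(I-D^s)f\big].
\end{equation}
The true shift is $l^\star=l$ if $\sigma=1$, and $l^\star=l+s$ if $\sigma=-1$.

\begin{lem}[\bf The Hard Signals are Admissible]\label{lem:adm}
If $c_1$ is small, then $(x,y,l^\star)$ is $(\gamma,\eps)$-admissible with
probability at least $0.9$.
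\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:adm}]
Put $g=(I-D^s)f$, $q=(I-D^s)w$, $q'=(I+D^s)w'$ and $\xi=\rho^2g+q$. Substituting in
\eqref{eq:hard} gives, for both values of $\sigma$,
\[
2\|y-D^{l^\star}x\|=\|\xi-\sigma q'\| .
\]
Let $P$ be the orthogonal projection onto the frequencies $k_1,\dots,k_r$. By
\eqref{eq:kernel}, $\E\|w\|^2\le\frac43a4^L$ and $\E\|q\|^2\le\pi^2a(L+1)$. With
\eqref{eq:par} and \eqref{eq:L}, this yields
\[
\gamma^2\E\|w\|^2\le\tfrac43c_1,\qquad
\E\|Pw\|^2\le\frac{2r}n\E\|w\|^2\le c_1,\qquad
\E\|q\|^2\le\pi^2c_1\rho^2 .
\]
Moreover, $\E\|q'\|^2=2a\eps\le2c_1\rho^2\eps$. Given $s$ and $\xi$, we have
$\E|\langle\xi,q'\rangle|^2\le4a\eps\|\xi\|^2/n\le4c_1\rho^2\eps^2\|\xi\|^2$, because
$\eps\ge1/n$. For small $c_1$, Markov's inequality shows that with probability at
least $0.95$,
\[
\gamma\|w\|\le0.1,\quad\|Pw\|\le0.1,\quad\|q\|\le0.1\rho,\quad
\|q'\|^2\le0.1\rho^2\eps,\quad|\langle\xi,q'\rangle|\le0.1\rho\eps\|\xi\| .
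\]
Assume these bounds and those of Lemma~\ref{lem:tones}.

For $t=\pm s$ we have $\|x-D^tx\|=\|g+q\|\in[0.89,1.11]$. For every other $t\ne0$,
applying $P$ gives $\|x-D^tx\|\ge\|(I-D^t)(f+Pw)\|\ge1.21$. Hence
$\delta(x)=\|g+q\|$, and $\gamma\|x\|\le0.6<\delta(x)$.

It remains to bound the noise. The cross terms cancel in the identity
\[
\rho^2\|g+q\|^2-\|\xi\|^2=(1-\rho^2)\big(\rho^2\|g\|^2-\|q\|^2\big),
\]
and the right side is at least $0.97\rho^2\eps$. Since $\|\xi\|\le1.11\rho$, we also
have $\|\xi-\sigma q'\|^2-\|\xi\|^2\le0.33\rho^2\eps$. Thus
$\|\xi-\sigma q'\|\le\rho\,\delta(x)$, as required.
\end{proof}

\subsection{What a Fixed Matrix Can See}

Fix $A\in\Ce^{m\times n}$ and let $a_k$ be the columns of $AF^*$. The matrix may
concentrate on a few frequencies. The next lemma sets these aside. It is the complex
version of \cite[Lemma~1]{CLMMPS}, and we include a short proof.

\begin{lem}[\bf Reweighting the Frequencies]\label{lem:weights}
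There are weights $\nu_k\in[0,1]$, at most $m/\alpha$ of them different from $1$, a
matrix $V\in\Ce^{m\times m'}$ with $m'\le m$, and vectors $u_k\in\Ce^{m'}$ such that
\[
\sqrt{\nu_k}\,a_k=Vu_k,\qquad\sum_ku_ku_k^*=I,\qquad\|u_k\|^2\le\alpha .
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:weights}]
For $\zeta>0$ and $t\in[0,\infty)^n$, let $X=\zeta I+\sum_ke^{-t_k}a_ka_k^*$. The
function $\log\det X+\alpha\sum_kt_k$ is at least $m\log\zeta+\alpha\sum_kt_k$, so it
has a minimizer. There, $e^{-t_k}a_k^*X^{-1}a_k\le\alpha$ for all $k$, with equality
if $t_k>0$. The left sides sum to at most $m$. Hence at most $m/\alpha$ of the
weights $\nu_k=e^{-t_k}$ differ from $1$, and $\nu_ka_ka_k^*\preceq\alpha X$ for all
$k$. Both properties persist as $\zeta\to0$ along a sequence on which the weights
converge.

Write the limit $\sum_k\nu_ka_ka_k^*$ as $VV^*$, with $V$ of full column rank. Each
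$\sqrt{\nu_k}a_k$ lies in the range of $V$, which defines $u_k$. Cancelling $V$ gives
$\sum_ku_ku_k^*=I$ and $u_ku_k^*\preceq\alpha I$.
\end{proof}

The vectors $u_k$ depend on $A$ and $\alpha$ only. Define
$B_t=\sum_k\omega^{kt}u_ku_k^*$. These are the compressed shifts $\bar D^t$ of the
reweighted matrix. We have $B_0=I$, $B_{-t}=B_t^*$ and $\|B_t\|\le1$. Orthogonality
of characters gives
\begin{equation}\label{eq:parseval}
\frac1n\sum_tB_t^*B_t=\frac1n\sum_tB_tB_t^*=\sum_k\|u_k\|^2u_ku_k^*\preceq\alpha I,
\qquad\sum_t\|B_t\|_F^2\le n\alpha m .
\end{equation}
Let $\varphi$ be Euler's function and $\Phi=n/\varphi(n)$. It is classical that
$\Phi=O(\log\log n)$ \cite[Theorem~328]{HW}, so $\Phi^2\le C\log n$.

\begin{lem}[\bf Random Dilations]\label{lem:dil}
For $1\le H<n$,
$\ \E\big(\sum_{h=1}^H\|B_{hs}\|_F\big)^2\le\Phi^2H^2\alpha m$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:dil}]
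For $d\mid n$, let $b_d$ be the sum of $\|B_t\|_F^2$ over the $t$ with
$\gcd(t,n)=d$. There are $\varphi(n/d)\ge\varphi(n)/d$ such residues. If
$\gcd(h,n)=d$, then $hs$ is uniform on them, so $\E\|B_{hs}\|_F^2\le db_d/\varphi(n)$.
At most $H/d$ values of $h\le H$ have $\gcd(h,n)=d$. By the Minkowski and
Cauchy--Schwarz inequalities, the square root of the expectation is at most
\[
\sum_{d\mid n}\frac Hd\sqrt{\frac{db_d}{\varphi(n)}}
\le H\Big(\sum_{d\mid n}\frac1d\Big)^{1/2}
\Big(\frac{n\alpha m}{\varphi(n)}\Big)^{1/2}.
\]
Finally, $\sum_{d\mid n}1/d\le\prod_{p\mid n}(1-1/p)^{-1}=\Phi$, the product being
over primes.
\end{proof}

The covariance of the measurements will be expressed through the matrices
\[
G=\sum_k|\beta_k|^2u_ku_k^*,\qquad J=I\oplus G,\qquad
Q_i=\sum_kK_{2^i}(ks)
\begin{bmatrix}u_k\\ \omega^{kl}\beta_ku_k\end{bmatrix}
\begin{bmatrix}u_k\\ \omega^{kl}\beta_ku_k\end{bmatrix}^* .
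\]
At most one $\beta_k$ vanishes, and $u_ku_k^*\preceq I/2$. Hence $G$ is positive
definite. Clearly $J\preceq I$. Put $\tilde Q_i=J^{-1/2}Q_iJ^{-1/2}$. A small
eigenvalue of $\tilde Q_i$ is a direction in which the $i$th scale of the mask is
cancelled. The next two lemmas count such directions.

\begin{lem}[\bf Partial Cancellations]\label{lem:partial}
For $0\le i\le L$, let $n_i$ be the number of eigenvalues of $\tilde Q_i$ below
$1/4$. Then $\E n_i\le C\,4^i\Phi^2\alpha m$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:partial}]
Let $H=2^i$, and set $\kappa_h=0$ for $|h|\ge H$. The diagonal blocks of $Q_i$ are
$\sum_{|h|\le H}\kappa_hB_{hs}$ and $\sum_{|h|\le H}\kappa'_hB_{hs}$, where
$\kappa'_h=\kappa_h/2+(\kappa_{h-1}+\kappa_{h+1})/4\in[0,1]$ and $\kappa'_0\ge1/2$.
Write $Q_i=(I\oplus\kappa'_0I)+X$.

Each diagonal block of $X$ has Frobenius norm at most $2\sum_{h=1}^H\|B_{hs}\|_F$.
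The lower off-diagonal block is $\sum_kK_H(ks)\omega^{kl}\beta_ku_ku_k^*$. Averaged
over $l$, its squared Frobenius norm is
$\sum_kK_H(ks)^2|\beta_k|^2\|u_k\|^4\le H^2\alpha m$. By Lemma~\ref{lem:dil},
$\E\|X\|_F^2\le10\Phi^2H^2\alpha m$.

At most $16\|X\|_F^2$ eigenvalues of $X$ lie below $-1/4$. For $q$ orthogonal to the
corresponding eigenvectors, $q^*Q_iq\ge\|q\|^2/4\ge q^*Jq/4$. The min-max principle
gives $n_i\le16\|X\|_F^2$.
\end{proof}

\begin{lem}[\bf Nearly Complete Cancellations]\label{lem:complete}
Let $n_\ast$ be the number of eigenvalues of $\tilde Q_0$ below $1/16$. Then
$\E n_\ast\le C\Phi\alpha^2m$. Moreover,
$\tilde Q_0+\eps(0\oplus I)\succeq(\eps/3)I$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:complete}]
Write $B=B_l$ and $B'=B_{l+s}$. Since $K_1=1$,
\[
\tilde Q_0=\begin{bmatrix}I&Z^*\\ Z&I\end{bmatrix},\qquad
Z=G^{-1/2}\sum_k\omega^{kl}\beta_ku_ku_k^*=\tfrac12G^{-1/2}(B+B').
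\]
As $\tilde Q_0\succeq0$, we have $\|Z\|\le1$. At a vector whose two blocks have norms
$t_1$ and $t_2$, the quadratic form of $\tilde Q_0+\eps(0\oplus I)$ is at least
$(t_1-t_2)^2+\eps t_2^2\ge\eps(t_1^2+t_2^2)/3$. This is the second claim.

The eigenvalues of $\tilde Q_0$ are $1$ plus or minus the singular values of $Z$.
Since $(15/16)^2>7/8$, it suffices to count the eigenvalues of $Z^*Z$ above $7/8$.
Let $\Pi$ be the spectral projection of $G$ for the eigenvalues below $1/3$. Then
\begin{equation}\label{eq:split}
Z^*Z\preceq Z^*\Pi Z+\tfrac34(B+B')^*(B+B').
\end{equation}

Consider the first term. From $G=I/2+(B_s+B_s^*)/4$ we get
$\rank\Pi\le36\|G-I/2\|_F^2\le9\|B_s\|_F^2$. The matrices $\Pi$ and $G$ do not depend
on $l$, so averaging over $l$ gives
\[
\E_l\|\Pi Z\|_F^2=\sum_k|\beta_k|^2\|\Pi G^{-1/2}u_k\|^2\|u_k\|^2\le\alpha\rank\Pi .
\]
By \eqref{eq:parseval}, $\E\|B_s\|_F^2\le\Phi\alpha m$. Hence
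$\E\|\Pi Z\|_F^2\le9\Phi\alpha^2m$.

For the second term, let $W$ be the matrix $B$ stacked on $B'$, and let $X_+$ be the
positive part of $W^*W-I$. The diagonal blocks of $WW^*$ are at most $I$, and its
off-diagonal part has squared Frobenius norm $2\|BB'^*\|_F^2$. The matrices $W^*W$
and $WW^*$ have the same nonzero eigenvalues. Monotonicity of eigenvalues thus gives
$\|X_+\|_F^2\le2\|BB'^*\|_F^2$. With $X=X_++B^*B'+B'^*B$, we obtain
\[
(B+B')^*(B+B')\preceq I+X,\qquad\|X\|_F^2\le4\|BB'^*\|_F^2+8\|B^*B'\|_F^2 .
\]
If $(l,l+s)$ were uniform on $\Z_n^2$, then \eqref{eq:parseval} would give
$\E\|BB'^*\|_F^2=\tr(\E[B^*B]\,\E[B'^*B'])\le\alpha^2m$, and the same bound for
$B^*B'$. The pair is in fact uniform on $n\varphi(n)$ of the $n^2$ pairs, which costs
at most a factor $\Phi$. So $\E\|X\|_F^2\le12\Phi\alpha^2m$.

At most $16\|\Pi Z\|_F^2$ eigenvalues of $Z^*\Pi Z$ exceed $1/16$, and at most
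$144\|X\|_F^2$ eigenvalues of $X$ exceed $1/12$. For a unit vector $q$ orthogonal to
all the corresponding eigenvectors, \eqref{eq:split} gives
$\|Zq\|^2\le\frac1{16}+\frac34\cdot\frac{13}{12}=\frac78$. Therefore
$n_\ast\le16\|\Pi Z\|_F^2+144\|X\|_F^2$, and the first claim follows.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Take a scheme with $m$ measurements that succeeds with probability at least $3/4$ on
each admissible triple. By Lemma~\ref{lem:adm}, it finds $l^\star$ for the signals
\eqref{eq:hard} with probability at least $0.675$. Fix the random choices of the
scheme so that this remains true, and apply Lemma~\ref{lem:weights} to the resulting
$A$. Reveal $s$, $l$, the $k_i$ and the $\vartheta_i$ to the decoder. It can then
guess $\sigma$ with probability at least $0.675$.

\emph{Reduction to a Gaussian test.} Given the revealed data and $\sigma$, the
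stacked vector $(v,z)$ is complex Gaussian. Its covariance does not depend on
$\sigma$ and equals
\[
\Gamma=\sum_k\operatorname{Var}(\hat w_k)
\begin{bmatrix}a_k\\ \omega^{kl}\beta_ka_k\end{bmatrix}
\begin{bmatrix}a_k\\ \omega^{kl}\beta_ka_k\end{bmatrix}^*
+\frac{a\eps}n\Big(0\oplus\sum_k|\beta_k|^2a_ka_k^*\Big).
\]
Multiplying the $k$th terms by $\nu_k\le1$ shows that
$\Gamma\succeq(V\oplus V)\Sigma(V\oplus V)^*$, where
\[
\Sigma=\frac anJ^{1/2}\Psi J^{1/2},\qquad
\Psi=\sum_{i=0}^L4^i\tilde Q_i+\eps(0\oplus I).
\]
By Lemma~\ref{lem:complete}, $\Psi$ and $\Sigma$ are positive definite.

Except with probability $r(2/n)(m/\alpha)=0.02$, all the frequencies $k_i$ have
weight $1$. In that case the means of $(v,z)$ for $\sigma=1$ and $\sigma=-1$ differ
by $(V\oplus V)\mu$, where
\[
\mu=\frac{1-\rho^2}{\sqrt r}\sum_{i=1}^r\vartheta_i\,\omega^{k_il}(1-\omega^{k_is})
\begin{bmatrix}0\\ u_{k_i}\end{bmatrix}.
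\]
One can then simulate $(v,z)$ from a sample of $\CN(\sigma\mu/2,\Sigma)$ without
knowing $\sigma$: apply $V\oplus V$, and add a known vector and an independent
Gaussian vector. The Kullback--Leibler divergence between the two laws
$\CN(\pm\mu/2,\Sigma)$ is $\mathcal I=\mu^*\Sigma^{-1}\mu$, read as $0$ if $m'=0$. By
the inequalities of Pinsker and Jensen,
\[
0.675\le\tfrac12+\tfrac12\big(0.02+\sqrt{\E\mathcal I/2}\,\big),
\]
and hence $\E\mathcal I\ge0.2$.

\emph{Bounding the divergence.} We first average over the tones. Using
$1-\rho^2\le2\eps$ and $|1-\omega^{ks}|\le2$,
\[
\E[\mu\mu^*\mid s,l]
=(1-\rho^2)^2\Big(0\oplus\sum_k\frac{2|\beta_k|^2}n|1-\omega^{ks}|^2u_ku_k^*\Big)
\preceq\frac{32\eps^2}nJ .
\]
The matrix $\Sigma$ depends only on $s$ and $l$. Therefore
$\E\mathcal I\le(32\eps^2/a)\,\E\tr\Psi^{-1}$.

The matrix $\Psi$ has at most $2m$ eigenvalues, and all of them are at least
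$\eps/3$. Since $\Psi\succeq4^i\tilde Q_i$ for each $i$, at most $n_\ast$ of them are
below $1/16$, and at most $n_i$ are below $4^{i-1}$. Group the eigenvalues into the
intervals $[\eps/3,1/16)$, $[4^{i-2},4^{i-1})$ for $0\le i\le L$, and
$[4^{L-1},\infty)$. This gives
\[
\tr\Psi^{-1}\le\frac{3n_\ast}\eps+16\sum_{i=0}^L4^{-i}n_i+8m\,4^{-L}.
\]
We now insert Lemmas~\ref{lem:partial} and \ref{lem:complete} and the bounds that
follow \eqref{eq:L}, and then \eqref{eq:par} and $\Phi^2\le C\log n$:
\begin{align*}
0.2\le\E\mathcal I
&\le\frac{C\eps^2}a\Big(\frac{\Phi\alpha^2m}\eps+\Phi^2\alpha m\log n+a\gamma^2m\Big)\\
&\le C\Big(\frac{\eps m^3\log^4n}{\rho^2n^2}+\frac{\eps^2m^2\log^4n}{\rho^2n}
+\gamma^2\eps^2m\Big).
\end{align*}
One of the last three terms is thus bounded below by a constant. Accordingly,
\[
m\ge\frac{c\rho^{2/3}n^{2/3}}{\eps^{1/3}\log^{4/3}n}\qquad\text{or}\qquad
m\ge\frac{c\rho\sqrt n}{\eps\log^2n}\qquad\text{or}\qquad
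m\ge\frac c{\gamma^2\eps^2}.
\]
Each alternative implies the theorem.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:approx}]
For a), take $\gamma=0$ and $1-\eps=1/(K+1)$. On an admissible triple,
$K\|y-D^lx\|<\delta(x)/2$. By \eqref{eq:gap}, the only acceptable output is $l$. Now
apply Theorem~\ref{thm:lower} with $M(n,0,\eps)\ge\sqrt n$. For b), estimates that
satisfy \eqref{eq:rel} identify $l$ on every $(0,\eta)$-admissible triple, as in
Theorem~\ref{thm:pairs}. For $\eta\ge n^{-1/4}$ we have $M(n,0,\eta)=\sqrt n/\eta$.
\end{proof}

\section{Proofs: The Minimal Rate for Compressive Shift Retrieval}

For bounded $n$, both theorems hold after adjusting the constants, since at least
one and at most $n$ measurements are needed. We assume that $n$ is large.

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound we treat
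the four terms of \eqref{eq:rate} in turn. Corollary~\ref{cor:sep} gives
$m^\star\le C(\gamma\eps)^{-2}\log^3n$. In Section~\ref{sec:time}, Chebyshev's
inequality gives $\Pr(|T|>2pn)\le1/(pn)\le0.01$. On this event we use the zero matrix
and count a failure, and otherwise we pad $A$ with zero rows.
Theorems~\ref{thm:pairs} and \ref{thm:triples} then give
$m^\star\le C\eps^{-1}\sqrt n\log n$ and $m^\star\le Cn^{2/3}\eps^{-1/3}$. Finally,
$A=I$ and \eqref{eq:gap} give $m^\star\le n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:comm}]
The eigenvalues of $D$ are distinct, so Condition 1) makes $FA^*AF^*$ diagonal. Its
rank is at most $m$. Hence at most $m$ columns of $AF^*$ are nonzero.

Let $x=f$ be the tones of Lemma~\ref{lem:tones}, and let $y=D^lf$ with $l$ uniform.
With probability at least $0.95$ we have $\delta(x)\ge0.99\|x\|>0$. The scheme
therefore finds $l$ with probability at least $0.7$. On the other hand, except with
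probability $2rm/n$, no frequency $k_i$ indexes a nonzero column. This event is
independent of $l$, and on it $z=v=0$, so the decoder is right with probability
$1/n$. Thus $0.7\le(2rm+1)/n$, which gives $m\ge cn/\log n$.
\end{proof}

\end{document}
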